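# On the Value of Semi-Markov Behavior in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agents commit to subtasks during training because commitment is believed to improve exploration. We determine how large this improvement can be when two learners have the same prior knowledge. One learner may use any hierarchy, termination rule, or memory. The other must reselect its subtasks at every frame from the current state alone. Let $H$ be the mean episode length and $\Theta$ a finite hypothesis class. If each hypothesis specifies the dynamics, commitment improves minimax regret by at most a factor $\sqrt H\log|\Theta|$. If hypotheses only impose convex constraints on transitions, as value functions do, the factor is $H\log|\Theta|$. These bounds hold for every class, up to logarithms of the number $T$ of episodes and a $\sqrt T$ sampling term. Two-level option hierarchies attain both factors up to logarithms. No comparable converse holds, since a learner forced to commit can need exponentially many episodes.

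## 1 Introduction

A hierarchical agent can run a subtask until it terminates, which is *Semi-Markov Execution* (SME). It can also choose again at every frame, which is *Markov Execution* (ME). Liu and Jing (2026) observe that this choice can be made separately for behavior, for the learning target, and for deployment. Their theorems favor ME in the last two roles. For behavior they retain SME, arguing from examples and experiments that ME collects poor data.

This leaves open the exploration side of their tradeoff. ME behavior may fail because a particular algorithm uses it badly, or because no algorithm can use it well. To separate these explanations, we compare the best learner with ME behavior against the best learner of any kind, giving both the same knowledge.

We make three contributions.

**We bound the value of commitment for every finite model class.** Any learner can be replaced by one with ME behavior at a regret factor of about $\sqrt H\log|\Theta|$. The main ingredient is a reachability inequality: removing memory from a policy reduces its probability of reaching any set by at most a factor $7\sqrt H$.

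**We extend the bound to learners that know only value functions.** This covers critics at any depth and under any execution mode. The factor becomes $H\log|\Theta|$. Neither bound depends on the number of states, actions, subtasks, or levels.

**We show that both factors are attained.** The examples use two levels and fixed options. Thus the worst-case value of commitment is determined up to logarithms, including the change from $\sqrt H$ to $H$.

**Setting.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and episodes start at $s_1$. A *model* $M$ assigns to each pair $x=(s,a)$ a law $M(x)$ on a finite set of outcomes $o=(r,s')$, with $r\in[0,1]$. After each frame, an independent coin ends the episode with probability $1/H$. Put $\gamma=1-1/H$. The normalized return $G=H^{-1}\sum_j r_j$ satisfies
$$G\ge0,\qquad \mathbb EG\le1,\qquad \mathbb EG^2\le2.$$
For a policy $\sigma$, let $J(M,\sigma)=\mathbb EG$, and let $d^{M,\sigma}(x)$ be the expected number of frames with pair $x$. The letter $C$ denotes absolute constants.

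## 2 A unified theory of behavior execution

**Behavior and execution modes.** Consider a task tree whose subtasks can be called in every state. Its lowest subtasks may be frozen, and all higher node policies are learnable. Let $\mathcal P(s)$ be the closed convex hull of the action laws that the lowest subtasks can produce at $s$. Under every execution mode, the law of the next action given the past lies in $\mathcal P(s)$. This is our only restriction on policies. The case of unrestricted actions is included.

Under ME, fixed node policies induce a stationary Markov policy. Conversely, every stationary Markov policy with $\pi(\cdot|s)\in\mathcal P(s)$ arises this way: write $\pi(\cdot|s)$ as a mixture of lowest subtasks and use the conditional weights as node policies.

A *learner* may choose each action using its entire history. An *ME learner* chooses a stationary Markov policy before each episode, possibly at random, and follows it throughout the episode. Updates within an episode are excluded because they could store the active subtask.

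**Prior knowledge.** A *convex class* is a finite set $\Theta$ of hypotheses. Hypothesis $\theta$ specifies a benchmark $v_\theta\in[0,1]$ and, for each pair $x$, a nonempty closed convex set $\mathcal C_\theta(x)$ of outcome laws. Its models are
$$\mathcal M_\theta=\{M: M(x)\in\mathcal C_\theta(x)\text{ for all }x\}.$$
A *model class* is the special case $\mathcal M_\theta=\{M_\theta\}$.

Value-function knowledge gives a convex class. Once candidate values are fixed, the Generalized Hierarchical Bellman Equation of Liu and Jing involves the model only in its interaction stage, which is linear in $M(x)$. The same is true of its optimality version. A hypothesis can therefore be any consistent tuple of critics, such as a flat $Q^*$, subtask values, and SME or ME values. Its benchmark can be the flat, ME-optimal, or SME-optimal return that it predicts.

**Regret.** With $G_i$ the return of episode $i$, define
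$$R(T)=\inf_{\text{learners}}\ \max_{\theta\in\Theta}\ \sup_{M\in\mathcal M_\theta}\ \mathbb E\max_{0\le t\le T}\sum_{i\le t}(v_\theta-G_i).$$
Define $R^{ME}(T)$ by restricting the infimum to ME learners. If $J_i$ is the conditional mean of $G_i$ before episode $i$, Doob's inequality gives
$$\mathbb E\max_{t\le T}\sum_{i\le t}(v_\theta-G_i)\le\mathbb E\sum_{i\le T}(v_\theta-J_i)_++3\sqrt T.\tag{1}$$
When $v_\theta$ is the optimal return, our regret is thus within $3\sqrt T$ of ordinary expected regret.

**Reaching a set without memory.** The *Markov projection* of a history-dependent policy $\sigma$ in $M$ is $\pi(a|s)\propto d^{M,\sigma}(s,a)$, chosen arbitrarily at unvisited states. By convexity, $\pi(\cdot|s)\in\mathcal P(s)$. Both $d^{M,\sigma}$ and $d^{M,\pi}$ solve
$$d(s,a)=\pi(a|s)\Big[\mathbf 1\{s=s_1\}+\gamma\sum_x d(x)M(s|x)\Big].\tag{2}$$
The solution is unique, so the two policies have the same occupancy and expected return.

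Equal occupancy does not mean equal exploration, since the visits of $\pi$ to a set may cluster in a few episodes. To measure this, fix $\delta:\mathcal S\times\mathcal A\to[0,1]$. In each frame with pair $x$, let an unobserved *alarm* ring independently with probability $\delta(x)$. The probability of at least one alarm is
$$\alpha^{M,\sigma}(\delta)=\mathbb E\Big[1-\prod_j(1-\delta(x_j))\Big].$$
For an indicator $\delta$, this is the probability of reaching a set.

**Theorem 2.1 (Markov Reachability).** *If $\pi$ is the Markov projection of $\sigma$ in $M$, then for every $\delta$,*
$$\alpha^{M,\sigma}(\delta)\le7\sqrt H\,\alpha^{M,\pi}(\delta).$$

**Learning without memory.** The projection depends on the unknown model. The main theorem accounts for the cost of this ignorance.

**Theorem 2.2 (Markov Behavior).** *Let $T\ge2$, and put*
$$\Lambda=\begin{cases}\sqrt H\,\log(|\Theta|T)&\text{for a model class},\\ H\log(|\Theta|T)&\text{for a convex class}.\end{cases}$$
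*For every integer $n\ge1$,*
$$R^{ME}(T)\le C\Big(\frac Tn+\Lambda\log T\Big)\big(R(n)+\sqrt n\big).$$
*In particular, $R(T)\le R^{ME}(T)\le C\Lambda\log T\,\big(R(T)+\sqrt T\big)$.*

The same comparison applies when only the deployed policy matters.

**Corollary 2.3 (Deployment).** *Suppose some learner uses $n$ episodes and outputs a policy $\hat\sigma$ with $\mathbb E(v_\theta-J(M,\hat\sigma))_+\le\varepsilon$ throughout the class. Then an ME learner uses $\tilde O(\Lambda(n/\varepsilon+\varepsilon^{-2}))$ episodes and outputs a Markov policy with expected return at least $v_\theta-C\varepsilon$.*

**A matching separation.** Ordinary options already achieve the largest gain that Theorem 2.2 permits.

**Theorem 2.4 (Semi-Markov Advantage).** *Let $H,N\ge2$ be integers with $H\ge C\log^2(HN)$, and let $T=H^2N^2$. There are (a) a model class and (b) a convex class, each with $\log|\Theta|\asymp N\log T$, for which*
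$$R^{ME}(T)\ge T/4.$$
*In each class, a two-level hierarchy with fixed options and SME behavior has regret $R^{SME}$ satisfying*
$$\text{(a)}\ \ R^{SME}+\sqrt T\le\frac{CT\log^2T}{\sqrt H\log|\Theta|},\qquad\text{(b)}\ \ R^{SME}+\sqrt T\le\frac{CT\log^3T}{H\log|\Theta|}.$$

**The two modes are not interchangeable.** An elementary example shows that requiring commitment can cost far more than forbidding it.

**Proposition 2.5 (Cost of Forced Commitment).** *Let $H\ge6$ and $0\le\beta<1$. There are two models and two options, each terminating with probability $\beta$ per frame, with the following properties. One ME episode identifies the model with probability at least $1/2$. After at most $\frac12\big(\frac2{1+\beta}\big)^{\lfloor H/2\rfloor-2}$ episodes of SME behavior, every learner's output falls at least $1/8$ below the ME-optimal return, in expectation, in one of the models.*

Hence no method that combines SME behavior with ME targets is sample-efficient for every fixed hierarchy.

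## 3 Replacing committed behavior by Markov behavior

**The design principle: simulate commitment and act with its projection.** Fix a target return $v$, and let $\Theta_v=\{\theta:v_\theta\ge v\}$. The ME learner builds a reference model and simulates a good unrestricted learner in it. The simulation stops if its return falls well behind $v$.

If the simulation usually keeps up, its Markov projection earns nearly $v$ in the reference model. Otherwise, the simulated learner must have visited transitions that distinguish the reference from every hypothesis in $\Theta_v$, since under those hypotheses it would have kept up. Its Markov projection visits these transitions too. The remaining task is to choose the reference.

**Model classes: use a median model.** Weight each hypothesis by the square root of its likelihood. At each pair $x$, take a median of the predicted laws. This reference is close to the truth under any policy for which the weighted hypotheses are close to the truth. Theorem 2.1 shows that projection loses at most a factor of order $\sqrt H$ in information.

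**Convex classes: use a self-consistent model.** Here the dynamics may never be identified. We instead use the fact that a mixture of models, explored by a Markov policy, has the transition frequencies of a single model. A fixed-point argument makes this model the one that generated the policy. Hypotheses are then tested on the last transition of each episode, which costs a factor $H$.

**The unknown benchmark.** An outer loop searches over $v$ at a further cost of $\log T$. Appendix B gives the complete constructions.

## 4 The separating environments

Both parts of Theorem 2.4 use a search task followed by a memory task. For a sufficiently large absolute constant $C_0$, set
$$m=\lceil C_0\log(HN)\rceil,\qquad K=20T/N,\qquad |\Theta|=2^{5mN}.$$

**The search task.** A tree has a hub and $K$ legs of $\ell$ edges each. The first frame draws a uniform context $c\in[K]^\Theta$ and places the agent at the hub. The state shows $c$ and the position. Each action attempts a move to a neighboring vertex. Under hypothesis $\theta$, acting at the end of leg $c_\theta$ instead starts the memory task.

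- In case (a), $\ell=m\lceil\sqrt H\rceil$ and all moves succeed.
- In case (b), $\ell=m^2$. Each state–action pair has an arbitrary success probability in $[1/2,1]$. A failed move leaves the agent in place.

**The memory task.** There are $m$ stages. Stage $j$ starts in a cue state $(j,z)$, where $z$ is a uniform bit. Any action leads to a tag state $(j,y)$, where $y\in\{0,1\}^\Theta$ is uniform subject to $y_\theta=z$. There, action $y_\theta$ advances to the next stage, and the other binary action leads to an absorbing sink. Passing stage $m$ leads to an absorbing goal state that displays $\theta$ and pays $1$ per frame. All other rewards are zero.

All laws on the available actions are allowed. The benchmark $v_\theta$ is the smallest optimal return in $\mathcal M_\theta$. The hypothesis of Theorem 2.4 ensures $H\ge24\ell$. The direct route takes at most $2\ell+2m+2\le6\ell$ frames on average, so $v_\theta\ge3/4$.

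**Why the two gains multiply.** A committed agent inspects about $H/\ell$ leaves per episode. A Markov policy almost never inspects two. In case (a) it moves diffusively, and in case (b) unknown drifts trap it. A committed agent also passes the memory task by repeating each cue. A Markov policy must decode the tags, which requires about $N$ visits to the memory task. Appendix C proves these claims.

## 5 Summary and future work

With prior knowledge held equal, commitment is worth at most $\sqrt H\log|\Theta|$ for model classes and $H\log|\Theta|$ for convex classes, up to logarithms and the sampling term. Two levels suffice to attain these factors, so deeper hierarchies cannot increase them. Appendix A discusses earlier work.

**Future work.** Our learners are statistical constructions and need not be computationally efficient. The results also leave room for large gains from commitment within a particular algorithm, such as $\varepsilon$-greedy. We have not shown that the factor $H\log|\Theta|$ is attained when each hypothesis is a single $Q^*$ function. Prior knowledge given only as a policy class is not covered.

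## Appendix A. Context and related work

**Exploration with hierarchies.** Sutton et al. (1999) and Liu and Jing (2026) study the return gained by interrupting options. Nachum et al. (2019) and Dabney et al. (2021) give evidence that temporally extended behavior improves exploration. Fruit and Lazaric (2017), Wen et al. (2020), and Jonsson et al. (2026) prove efficiency bounds for hierarchical learners. Those bounds use structure supplied to the learner and do not isolate the behavior mode. We know of no earlier sharp comparison under equal prior knowledge.

**Policies with memory.** Preservation of occupancy is classical (Derman and Strauch, 1966; see also Laroche et al., 2022). Mutti et al. (2022) show that memory helps for single-trajectory entropy objectives. Kwon et al. (2024) reduce exploration in latent MDPs to segments of memoryless policies. Theorem 2.1 is analogous to the square-root limit on accelerating a Markov chain by lifting (Chen et al., 1999).

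**Sources of the techniques.** Simulating a learner in a reference model and trading regret against Hellinger distance come from the decision-estimation framework (Foster et al., 2021, 2023). Glasgow and Rakhlin (2023) use a stopping argument in that framework, and Chen et al. (2022) use tempered likelihood weights. The minimax argument in Step 5 follows exploration by optimization (Lattimore and Szepesvári, 2020). Chen and Rakhlin (2025), Liu et al. (2025), and Appel and Kosoy (2025) treat hypotheses that are sets of models. These works bound regret for a given set of policies, whereas we compare two such sets.

Lemma B.1 is a discrete form of the Hellinger-process inequalities (Jacod and Shiryaev, 2003). The median is the Nemirovski–Yudin construction used by Hsu and Sabato (2016). The local tests are in the tradition of Birgé (1983) and Grünwald et al. (2024). We prove the versions needed.

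## Appendix B. Proofs of the upper bounds

Write $h(p,q)=1-\int\sqrt{dp\,dq}$ for squared Hellinger distance. Then $\sqrt h$ is a metric, and total variation is at most $\sqrt{2h}$.

### Step 1: Proof of Theorem 2.1

Let $f(s)$ be the probability of an alarm under $\pi$ starting from $s$, and put $q=f(s_1)$. For a frame starting at $s$, let $f^-=f(s)$. Let $f^+=f(s')$ if the episode continues at $s'$, and $f^+=0$ if it ends. Define
$$\xi=\begin{cases}1-f^-&\text{if the alarm rings in this frame},\\ f^+-f^-&\text{otherwise}.\end{cases}$$

Under $\pi$, $\xi$ has mean zero given the history up to $s$. Sum over all frames, including those after an alarm. The terms $(f^+)^2-(f^-)^2$ telescope to $-q^2$, so
$$\begin{aligned}\mathbb E\sum\xi^2&=\mathbb E\sum\big[(f^-+\xi)^2-(f^-)^2\big]\\&=-q^2+\mathbb E\sum\mathbf 1\{\text{alarm}\}\big(1-(f^+)^2\big)\\&\le-q^2+2\,\mathbb E\sum\mathbf 1\{\text{alarm}\}(1-f^+)=2q-q^2.\end{aligned}\tag{3}$$
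The last equality holds because $1-f^+$ is the conditional probability that the present alarm is the final one.

Each frame is the last with probability $1/H$. In the last frame, either an alarm rings or $\xi=-f^-$. Hence
$$\mathbb E\sum(f^-)^2=H\,\mathbb E(f^-_{\rm last})^2\le H\Big(q+\mathbb E\sum\xi^2\Big)\le3Hq.\tag{4}$$

The left sides of (3) and (4) depend only on the occupancy, so both bounds also hold under $\sigma$. Now sum only through the first alarm, or through the whole episode if there is none. Telescoping gives
$$\mathbf 1\{\text{some alarm}\}=q^2+\sum(2f^-\xi+\xi^2).$$
Take expectations under $\sigma$ and apply Cauchy–Schwarz:
$$\alpha^{M,\sigma}(\delta)\le2q+2\sqrt{3Hq\cdot2q}\le7\sqrt H\,q.\qquad\blacksquare$$

### Step 2: Alarms measure information

**Lemma B.1.** *Run any learner for a bounded, possibly adaptive, number of episodes. Let $P,P'$ be the laws of its record under $M,M'$. Put $\delta(x)=h(M(x),M'(x))$, and let $\alpha$ be the probability under $M$ of an alarm during the run. Then*
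$$\alpha/3\le h(P,P')\le12\alpha.$$

*Proof.* Number all frames consecutively, and write $\delta_j=\delta(x_j)$. Define
$$Y_j=\prod_{i\le j}\sqrt{\frac{M'(o_i|x_i)}{M(o_i|x_i)}},\qquad A_j=\prod_{i\le j}(1-\delta_i).$$
After the run ends, set $\delta_j=0$ and freeze both products at their final values $Y,A$. With expectations under $P$, we have $h(P,P')=1-\mathbb EY$ and $\alpha=1-\mathbb EA$.

Given the past and $x_j$, the $j$th factor of $Y$ has mean $1-\delta_j$ and second moment at most $1$. Thus $Y_j^2$ and $Y_j/A_j$ are nonnegative supermartingales, where $0/0=0$. The AM–GM inequality gives
$$Y\le\tfrac13(Y^2+Y/A+A).$$
Taking expectations proves the lower bound. By symmetry, the alarm probability $\alpha'$ under $M'$ is at most $3h(P,P')$.

The sequence $Y_jA_j$ is bounded in $L^2$, and its $j$th factor has conditional mean $(1-\delta_j)^2$. Therefore
$$h(P,P')\le1-\mathbb E[YA]\le2\sum_j\mathbb E[Y_{j-1}A_{j-1}\delta_j]\le2\sqrt{\alpha\alpha'}.$$
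The last step is Cauchy–Schwarz, using $\sum_j\mathbb E[A_{j-1}\delta_j]=\alpha$ and $\sum_j\mathbb E[Y_{j-1}^2A_{j-1}\delta_j]\le\alpha'$. Substituting the bound on $\alpha'$ finishes the proof. $\blacksquare$

### Step 3: The simulated learner earns or distinguishes

Fix $n$, and put
$$\rho=R(n)+\sqrt n,\qquad\Delta=20\rho/n.$$
Then $\rho\ge1$ and $1/\rho\le\rho/n$. Fix a learner whose $n$-episode regret is at most $\rho$. For a target $v\in[0,1]$, write $S_t=\sum_{i\le t}(v-G_i)$.

**Lemma B.2.** *For every model $M$, in the class or not, there is a Markov policy $\pi$ with the following property. For all $\theta\in\Theta_v$ and $M'\in\mathcal M_\theta$, with $\delta(x)=h(M(x),M'(x))$,*
$$v-J(M,\pi)\le\frac{18\rho}n+1620\rho\,\min\Big\{\langle d^{M,\pi},\delta\rangle,\ 7\sqrt H\,\alpha^{M,\pi}(\delta)\Big\}.$$

*Proof.* Run the fixed learner in $M$. Stop after the first episode $\kappa$ with $S_\kappa\ge8\rho$, or at $\kappa=n$ if there is none. Let $E=\{S_\kappa\ge8\rho\}$. Increments are at most $1$, so $S_\kappa\le9\rho$.

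Define a one-episode policy $\sigma$ as follows. Draw $i$ with probability $\Pr(\kappa\ge i)/\mathbb E\kappa$. Draw a simulated history before episode $i$, conditioned on $\kappa\ge i$. Then act as the learner would in episode $i$. For each integrable function $\phi$ of an episode,
$$\mathbb E\kappa\cdot\mathbb E^{M,\sigma}\phi=\mathbb E\sum_{i\le\kappa}\phi(\text{episode }i).\tag{5}$$
Let $\pi$ be the Markov projection of $\sigma$ in $M$. By (5),
$$v-J(M,\pi)\le9\rho/\mathbb E\kappa.$$

If $\Pr_M(E)\le1/2$, then $\mathbb E\kappa\ge n/2$ and the claim follows.

Suppose instead that $\Pr_M(E)>1/2$. Since $v\le v_\theta$, the regret guarantee and Markov's inequality give $\Pr_{M'}(E)\le1/8$. The stopped records therefore have squared Hellinger distance at least $(3/8)^2/2>1/15$. By Lemma B.1, an alarm rings in the run under $M$ with probability at least $1/180$. By (5) and a union bound,
$$\mathbb E\kappa\cdot\alpha^{M,\sigma}(\delta)\ge1/180.$$
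Thus $v-J(M,\pi)\le1620\rho\,\alpha^{M,\sigma}(\delta)$. A union bound over frames gives the first term in the minimum, and Theorem 2.1 gives the second. $\blacksquare$

The next two steps construct, for each $v$, an ME learner satisfying
$$\Pr\big(\exists t:\ S_t-t\Delta>B\big)\le T^{-2}\quad\text{whenever the true }\theta^*\in\Theta_v,\tag{6}$$
where $B=C\rho\Lambda\ge1$. If $v\le0$ or $\Theta_v$ is empty, any learner satisfies (6).

### Step 4: Model classes

Write $P^{M,\pi}$ for the law of one episode.

**Lemma B.3.** *For every distribution $w$ on $\Theta$, there is a model $\bar M$ such that, for every model $M^*$ and policy $\pi$,*
$$h(P^{\bar M,\pi},P^{M^*,\pi})\le288\sum_\theta w(\theta)\,h(P^{M_\theta,\pi},P^{M^*,\pi}).$$

*Proof.* Fix $x$. Let $r(p)$ be the smallest radius of a closed $\sqrt h$-ball around $p$ that contains $M_\theta(x)$ for more than half of the weight. This function is continuous. Let $\bar M(x)$ minimize it.

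The corresponding balls around $\bar M(x)$ and $M^*(x)$ intersect, so their centers are at distance at most $2r(M^*(x))$. At least half of the weight is at distance at least $r(M^*(x))$ from $M^*(x)$. Put
$$\bar\delta(x)=h(\bar M(x),M^*(x)),\qquad\delta_\theta(x)=h(M_\theta(x),M^*(x)).$$
We have shown that $\delta_\theta(x)\ge\bar\delta(x)/4$ for at least half of the weight. Hence $\delta'_\theta=\min(\delta_\theta,\bar\delta)$ has $w$-average at least $\bar\delta/8$.

Along any trajectory,
$$\begin{aligned}1-\prod_j(1-\delta_\theta(x_j))&\ge\sum_j\delta'_\theta(x_j)\prod_{i<j}(1-\delta'_\theta(x_i))\\&\ge\sum_j\delta'_\theta(x_j)\prod_{i<j}(1-\bar\delta(x_i)).\end{aligned}$$
Averaging gives $\alpha^{M^*,\pi}(\bar\delta)\le8\sum_\theta w(\theta)\alpha^{M^*,\pi}(\delta_\theta)$. Lemma B.1, applied on both sides, gives the factor $12\cdot8\cdot3$. $\blacksquare$

**The learner.** Let $L_t(\theta)$ be the likelihood under $M_\theta$ of all outcomes in the first $t$ episodes. Before episode $t+1$, set $w(\theta)\propto\sqrt{L_t(\theta)}$ on $\Theta_v$. Form $\bar M$ by Lemma B.3, and follow the policy $\pi$ that Lemma B.2 gives for $\bar M$. If all weights vanish, act arbitrarily.

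**Proof of (6).** Let $M^*=M_{\theta^*}$, and put
$$h^*=h(P^{\bar M,\pi},P^{M^*,\pi}),\qquad\bar h=\sum_\theta w(\theta)h(P^{M_\theta,\pi},P^{M^*,\pi}).$$
Cauchy–Schwarz and $\mathbb EG^2\le2$ give
$$|J(\bar M,\pi)-J(M^*,\pi)|\le4\sqrt{h^*}\le1/\rho+4\rho h^*.$$
Apply Lemma B.2 with $M'=M^*$. Its alarm probability is at most $3h^*$, and $h^*\le288\bar h$. Therefore
$$v-J(M^*,\pi)\le19\rho/n+10^7\rho\sqrt H\,\bar h.\tag{7}$$

Set $\eta=(2\cdot10^7\rho\sqrt H)^{-1}$ and
$$Z_t=\frac{e^{\eta(S_t-t\Delta)}}{|\Theta_v|}\sum_{\theta\in\Theta_v}\sqrt{\frac{L_t(\theta)}{L_t(\theta^*)}}.$$
One episode multiplies $Z_t$ by $e^{-\eta\Delta}Y(1+U)$. Here $U=e^{\eta(v-G)}-1$, and $Y$ is the $w$-average of that episode's square-root likelihood ratios.

Condition on the past. We have $\mathbb EY=1-\bar h$ and $\mathbb EY^2\le1$, so $\mathbb E(Y-1)^2\le2\bar h$. For $y\le1$, we have $e^y-1\le y+y^2$ and $|e^y-1|\le2|y|$. Also $\mathbb E(v-G)^2\le3$. Using $(Y-1)U\le(Y-1)^2/4+U^2$ and then (7),
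$$\mathbb E[Y(1+U)]\le1-\frac{\bar h}2+\eta\big(v-J(M^*,\pi)\big)+15\eta^2\le1+\eta\Delta.$$

Thus $Z_t$ is a nonnegative supermartingale with $Z_0=1$. It stays below $T^2$ with probability at least $1-T^{-2}$. The term $\theta^*$ gives $Z_t\ge e^{\eta(S_t-t\Delta)}/|\Theta|$. This proves (6) with $B=\eta^{-1}\log(|\Theta|T^2)$. $\blacksquare$

### Step 5: Convex classes

**Lemma B.4.** *Let $p$ be an outcome law and $\mathcal C$ a nonempty closed convex set of laws. There is a function $g$ with values in $[-1,1]$ such that $\mathbb E_{q'}g\le0$ for all $q'\in\mathcal C$, and*
$$\mathbb E_p\Big[\frac g8-\frac{g^2}{32}\Big]\ge\frac1{16}\min_{q'\in\mathcal C}h(p,q').$$

*Proof.* Let $q$ maximize $\sum_{o:p(o)>0}p(o)\log(p(o)+q(o))$ over $\mathcal C$. Set $g=(p-q)/(p+q)$ where $p>0$, and $g=-1$ elsewhere. The gradient of the objective at $q$ is $(1+g)/2$, so $\mathbb E_{q'}g\le\mathbb E_qg$ for all $q'\in\mathcal C$.

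Put $D=\sum_o(p+q)g^2$. Then $\mathbb E_pg=D/2$, $\mathbb E_qg=-D/2$, and $\mathbb E_pg^2\le D$. Finally, $(\sqrt p+\sqrt q)^2\ge p+q$ gives $D\ge2h(p,q)$. $\blacksquare$

A *play* $k$ consists of a Markov policy $\pi$ and tests $g_\theta(x,o)\in[-1,1]$, for $\theta\in\Theta_v$, such that $\mathbb E_qg_\theta(x,\cdot)\le0$ for all $x$ and $q\in\mathcal C_\theta(x)$. Plays form a compact set. We evaluate the tests on the last frame of an episode. That frame equals $(x,o)$ with probability $d^{M,\pi}(x)M(o|x)/H$.

Now set $\eta=(16\cdot1620\rho H)^{-1}$. For a distribution $w$ on $\Theta_v$, define
$$u(k,M)=\mathbb E^{M,\pi}\sum_\theta w(\theta)\frac{e^{\eta(v-G)}}{1+g_\theta/8}.$$

**Lemma B.5.** *For every $w$, some finitely supported distribution on plays satisfies $\mathbb E_ku(k,M)\le1+\eta\Delta$ for every model $M$.*

*Proof.* First fix a finitely supported prior $\nu$ on models. We find a play that is good on average over $\nu$. Define
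$$e^\pi(x,o)=\mathbb E_{M'\sim\nu}\big[d^{M',\pi}(x)M'(o|x)\big],\qquad e^\pi(x)=\sum_oe^\pi(x,o),$$
and $\delta^M_\theta(x)=\min_{q\in\mathcal C_\theta(x)}h(M(x),q)$. Consider three correspondences, where $d$ ranges over nonnegative vectors of total mass $H$ and $d(s)=\sum_ad(s,a)$.

- $\Pi(d)$ contains the Markov policies with $d(s,a)=d(s)\pi(a|s)$. Its domain is the compact convex set of $d$ with $d(s,\cdot)\in d(s)\mathcal P(s)$ for all $s$.
- $\mathcal Q(\pi)$ contains the models with $e^\pi(x,o)=e^\pi(x)M(o|x)$.
- $\mathcal D(M)$ contains the $d$ in that domain satisfying $d(s)=\mathbf 1\{s=s_1\}+\gamma\sum_xd(x)M(s|x)$ and
$$v-\frac1H\sum_xd(x)\,\mathbb E_{M(x)}r\le\frac{18\rho}n+1620\rho\,\langle d,\delta^M_\theta\rangle\quad\text{for all }\theta\in\Theta_v.\tag{8}$$

All three have closed graphs and nonempty convex values. For $\mathcal D$, nonemptiness is Lemma B.2, applied with each $M'(x)$ chosen nearest to $M(x)$ in $\mathcal C_\theta(x)$. Kakutani's theorem gives a triple with $\pi\in\Pi(d)$, $M\in\mathcal Q(\pi)$, and $d\in\mathcal D(M)$.

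Both $d$ and $e^\pi$ solve (2) for this $M$ and $\pi$. For $e^\pi$, this follows by averaging (2) over $\nu$. Hence $e^\pi(x,o)=d(x)M(o|x)$. The expected return and the law of the last frame are therefore the same under the mixture $\nu$ as under $M$.

Choose $g_\theta(x,\cdot)$ by Lemma B.4 for $M(x)$ and $\mathcal C_\theta(x)$. Use $ab\le(a^2+b^2)/2$, together with $(1+y)^{-2}\le1-2y+4y^2$ for $|y|\le1/8$. This gives
$$\frac{e^{\eta(v-G)}}{1+g_\theta/8}\le1+\eta(v-G)+2\eta^2(v-G)^2-\frac{g_\theta}8+\frac{g_\theta^2}{32}.$$
By (8), the expectation under $\nu$ is at most
$$1+\eta\big(v-J(M,\pi)\big)+6\eta^2-\frac{\langle d,\delta^M_\theta\rangle}{16H}\le1+\frac{19\eta\rho}n.\tag{9}$$

It remains to remove the prior. The integrand of $u$ is bounded, and the episode length has a fixed geometric law. Thus $u$ is continuous on a compact set. Choose a finite net of models that approximates every $u(\cdot,M)$ uniformly within $\eta\rho/n$. By (9), each prior on this net admits a play with average payoff at most $1+19\eta\rho/n$. The minimax theorem, applied to the compact convex hull of the payoff vectors, gives one finite mixture of plays with this bound at every net point. Adding the approximation error proves the lemma. $\blacksquare$

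**The learner and proof of (6).** Let $E_t(\theta)$ be the product of the observed factors $1+g_\theta/8$ in the first $t$ episodes. Before episode $t+1$, set $w(\theta)\propto1/E_t(\theta)$ and draw a play from Lemma B.5. Then
$$Z_t=\frac{e^{\eta(S_t-t\Delta)}}{|\Theta_v|}\sum_{\theta\in\Theta_v}\frac1{E_t(\theta)}$$
is a nonnegative supermartingale. So is $E_t(\theta^*)$, by the definition of a play. Both start at $1$, so both stay below $2T^2$ with probability at least $1-T^{-2}$. On this event, $e^{\eta(S_t-t\Delta)}\le4|\Theta|T^4$ for all $t$. This proves (6) with $B=\eta^{-1}\log(4|\Theta|T^4)$. $\blacksquare$

### Step 6: Proofs of Theorem 2.2 and Corollary 2.3

Maintain an upper estimate $\bar v$ and a step $\epsilon$, both initially $1$. A *stage* runs a fresh learner from (6) with target $v=\bar v-\epsilon$ for $\lceil B/\epsilon\rceil$ episodes. It aborts as soon as its own sum $S_t-t\Delta$ exceeds $B$.

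- After an abort, replace $\bar v$ by $\bar v-\epsilon$ and double $\epsilon$.
- After a completed stage, halve $\epsilon$.

A stage with $\epsilon=1$ cannot abort, and a completed stage has $\epsilon\ge1/T$. Hence $1/(2T)\le\epsilon\le1$ throughout.

With probability at least $1-1/T$, no stage with target at most $v_{\theta^*}$ aborts. Work on this event. The gap $D=\bar v-v_{\theta^*}$ is nonnegative and nonincreasing, and an abort requires $D>\epsilon$.

Call $\sum(v_{\theta^*}-\Delta-G_i)$ the *cost* of a set of episodes. The first $t$ episodes of a stage cost
$$(S_t-t\Delta)+t(\epsilon-D).$$
Every stage or initial part of a stage therefore costs at most $4B$. An aborted stage costs at most $2B$.

Pair each abort of step $\epsilon$ with the latest earlier completed stage of step $2\epsilon$. Since the step is always doubled or halved, distinct aborts have distinct partners. At any time, at most $\log_2(2T)$ completed stages are unpaired. There are two kinds of pairs.

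- If $D\ge8\epsilon$ at the abort, the partner also had gap at least $8\epsilon$. Its cost was at most $B-6\epsilon\cdot B/(2\epsilon)=-2B$. The pair has nonpositive cost.
- If $D<8\epsilon$, the abort multiplies $D$ by at most $7/8$. Since $1/(2T)<D\le1$ before every abort, this occurs $O(\log T)$ times. Each such pair costs at most $6B$.

The total cost is thus at most $CB\log T$ at all times. The exceptional event contributes at most $1$ to the expected regret. Hence
$$R^{ME}(T)\le T\Delta+CB\log T+1,$$
which is Theorem 2.2. $\blacksquare$

For Corollary 2.3, put $n'=\lceil n/\varepsilon+\varepsilon^{-2}\rceil$. Run the given learner for $n$ episodes and then follow its output. By (1),
$$R(n')+\sqrt{n'}\le n+\varepsilon n'+4\sqrt{n'}\le6\varepsilon n'.$$
Once $T\ge n'\Lambda\log T$, Theorem 2.2 gives regret at most $C\varepsilon T$. Output the policy of a uniformly random episode. $\blacksquare$

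## Appendix C. Proofs of the separations

We use the environments and parameters of Section 4.

### Step 1: The SME learner

There are three kinds of options.

- $\mathrm{out}_k$ enters leg $k$ and moves outward. It terminates at a leaf.
- $\mathrm{in}$ moves toward the hub. It terminates at the hub or at a cue state.
- $\mathrm{say}_z$ repeats the action $z$. It terminates at the next cue state.

The root calls $\mathrm{in}$ at the initial state and at leaves, and calls $\mathrm{say}_z$ at cue $z$. At the hub it calls a uniformly random $\mathrm{out}_k$ until it has seen the goal. In later episodes it knows $\theta$ and calls $\mathrm{out}_{c_\theta}$, which is optimal.

Let $i_0=\lfloor H/(16\ell)\rfloor$, so that $H/(32\ell)\le i_0\le K$. Ignoring episode termination, one of the first $i_0$ excursions chooses the correct leg with probability at least $i_0/(2K)$. A round trip on any leg takes at most $4\ell$ frames on average. Given this event, the goal is therefore reached in at most $4\ell i_0+2\le H/2$ frames on average. The episode survives that long with probability at least $1/2$.

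Each episode thus reveals $\theta$ with probability at least $H/(128K\ell)$. By (1),
$$R^{SME}+\sqrt T\le\frac{128K\ell}H+4\sqrt T\le\frac{CT\ell}{HN}.$$
Since $m\asymp\log T$ and $\log|\Theta|\asymp mN$, this gives both upper bounds in Theorem 2.4.

### Step 2: A Markov policy inspects at most one leaf

In case (b), put the following prior on success probabilities. Divide each leg into $m$ segments of $m$ edges. For every context and segment, independently choose an inward or outward *wind* by a fair coin. Moves with the wind always succeed. Moves against it succeed with probability $1/2$.

For a fixed context and Markov policy, the *free walk* is the walk on the tree with no special leaf, run until the episode ends.

**Lemma C.1.** *If the policy is independent of the winds, the free walk visits two distinct leaves with probability at most $5K(mH)^22^{-m}$.*

*Proof.* Visiting two leaves requires a round trip from the hub to some leaf. The episode exceeds $mH$ frames with probability at most $e^{-m}$. Let $p_t$ denote the $t$-step transition probabilities without termination.

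*Case (a).* We use the Carne–Varopoulos bound (Carne, 1985). It states that an irreducible chain reversible with respect to $\mu$ satisfies
$$p_t(y,z)\le2\sqrt{\mu(z)/\mu(y)}\,e^{-\mathrm{dist}(y,z)^2/(2t)},$$
where $\mathrm{dist}$ is distance in its transition graph. Every irreducible nearest-neighbor chain on a tree is reversible. For $t,t'\le mH$, it follows that
$$p_t(\text{hub},\text{leaf})\,p_{t'}(\text{leaf},\text{hub})\le4e^{-\ell^2/(mH)}\le4e^{-m}.$$
By continuity, this also holds for reducible chains. Sum over leaves and over $t,t'$.

*Case (b).* Discard each leg containing an edge that the policy never attempts in one of its directions. Such a leg admits no round trip.

Consider a segment of a remaining leg, with ends $y,z$. Reversing paths on the tree gives $p_t(y,z)=\lambda\,p_t(z,y)$. Here $\lambda$ is the product, over the segment's edges, of the forward probability divided by the backward probability. According to the wind, $\lambda$ equals $\lambda_02^m$ or $\lambda_02^{-m}$, where $\lambda_0$ depends only on the policy.

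With probability at least $1/2$, therefore, $\lambda\ge2^m$ or $\lambda\le2^{-m}$. In that case one direction has $p_t\le2^{-m}$ for all $t$. Except with probability $K2^{-m}$, every remaining leg contains such a segment. A round trip must cross it in the unlikely direction. Within $mH$ frames, this has probability at most $(mH)^22^{-m}$ per leg. Adding the error terms proves the lemma. $\blacksquare$

### Step 3: The lower bound for ME learners

Fix an ME learner. Draw $\theta$ uniformly and, in case (b), draw the winds independently. We show that the goal is reached within $T$ episodes with probability at most $1/2$.

**An idealized process.** In each episode, draw a fresh context and fresh winds, and generate the free walk. Let $k$ be the first leaf at which it acts, if there is one. If $k=c_\theta$, cut the walk there and start the memory task with fresh randomness. Otherwise, the episode is the free walk.

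This process can be coupled to agree with the real one unless a context repeats or a free walk visits two leaves. By Lemma C.1, the coupling fails with probability at most
$$T^2K^{-|\Theta|}+5TK(mH)^22^{-m}.\tag{10}$$

In the memory task, draw each tag $y$ uniformly and define its cue to be $y_\theta$. This gives the correct joint law. Let $\omega$ collect the contexts, winds, tags, and all coins. It is independent of $\theta$. Given $\omega$, the record depends on $\theta$ only through the answers to two kinds of queries. A *leaf query* asks whether $c_\theta=k$. A *tag query* asks for $y_\theta$.

Let $V$ be the set of hypotheses consistent with the answers so far. Given these answers and the randomness used so far, $\theta$ is uniform on $V$. Call a query *early* if $|V|\ge K^2$ just before it.

**Early queries are hard.** For a fresh context, let $F_k$ be the fraction of $\theta'\in V$ with $c_{\theta'}=k$. Each $F_k$ has mean $1/K$ and variance at most $1/(K|V|)$. An early leaf query is therefore positive with conditional probability at most
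$$\mathbb E\max_kF_k\le\frac1K+\Big(\sum_k\operatorname{Var}F_k\Big)^{1/2}\le\frac2K.$$

At a tag state, a Markov policy sees the tag but not the cue. If the query is early, its action equals $y_\theta$ with conditional probability at most $\frac12+\frac1{2\sqrt{|V|}}\le\frac34$.

**Three exceptional events.**

1. More than $N$ early leaf queries are positive. Their expected number is at most $2T/K=N/10$, so this has probability at most $1/10$.
2. Some episode passes all $m$ stages through early queries. This has probability at most $T(3/4)^m$.
3. We have $|V|<K^2$ at a time when at most $N$ leaf queries have been positive.

To bound the third event, fix $\omega$ and take $C_0$ large enough that $2^m\ge\max\{K^2,\,T(m+1)+1\}$. An answer sequence with at most $N$ positive leaf queries is determined by its length, the positive episodes, and $m$ bits for each such episode. The number of these sequences is at most
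$$\big(T(m+1)+1\big)(T+1)^N2^{mN}\le2^{m+2mN}.$$
Each sequence with $|V|<K^2$ is produced by fewer than $2^m$ hypotheses. The third event thus has probability at most $2^{2m+2mN}/|\Theta|\le2^{-m}$.

Suppose none of the three events occurs. If $|V|$ ever fell below $K^2$, all queries through the first such time would be early. At most $N$ leaf queries would then have been positive, which is the third event. Hence all queries are early, and the goal is never reached.

For large $C_0$, these three probabilities and (10) sum to at most $1/2$. The expected return of an episode, given that it reaches the goal, is at most $1$. Each episode therefore has expected return at most $1/2$ under the prior. Since $v_\theta\ge3/4$, some model in the class forces regret at least $T/4$. This completes the proof of Theorem 2.4. $\blacksquare$

### Step 4: Proof of Proposition 2.5

Put $k=\lfloor H/2\rfloor-1$. An episode passes through $k$ cue states, each showing its index and a bit. The first bit is $0$, and the others are independent and uniform. Matching the bit advances, and a mismatch leads to a sink. After the last cue comes a fork. There, action $\theta\in\{0,1\}$ leads to an absorbing state with reward $1$ per frame, and the other action leads to the sink. The two options repeat actions $0$ and $1$.

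Under ME the agent can match every cue. The ME-optimal return is $\gamma^{k+1}\ge1/2$, and one episode reveals $\theta$ with at least this probability.

Under SME, at each cue after the first, the running option continues and mismatches with probability $(1-\beta)/2$. An episode therefore reaches the fork with probability at most $((1+\beta)/2)^{k-1}$. Within the stated number of episodes, the fork is never reached with probability at least $1/2$.

On that event, the output has the same law under both models. Its return, averaged over $\theta$, is then at most $\gamma^{k+1}/2$. The average loss is at least $\gamma^{k+1}/4\ge1/8$. $\blacksquare$
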